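# Additive and weighted prices for closing the *p*-Lagrangian duality gap in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *p*-Lagrangian relaxation decomposes a two-stage nonconvex mixed-integer quadratically constrained quadratic program into one mixed-integer linear program per scenario, but it can leave a duality gap. We study how many constraints must be dualised to close this gap while keeping the scenarios separate. Consider problems with $n$ integer first-stage variables, integer data bounded by $2^\ell$, and $|S|\le 2^\ell$ scenarios. For fixed $n\ge2$, we show that every coefficient-independent representation of non-anticipativity needs exponentially many equations in $\ell$ to close any fixed fraction of the gap in the worst case. Branching on the first-stage variables can only trade equations for nodes. We then multiply all scenario objectives by a common positive polynomial whose coefficients are additional multipliers. When the numbers of variables and constraints per scenario are fixed, degree $O(|S|\ell(\ell+\log(1/\varepsilon)))$ reduces the gap to $\varepsilon$, and the subproblems remain mixed-integer linear programs of polynomial size. This degree is optimal up to a constant factor when $|S|$ and $\log(1/\varepsilon)$ are at most $2^{\ell/8}$. The number of multipliers per scenario grows with $|S|$ as $|S|^n$, and no coefficient-independent replacement for polynomials lowers this exponent.

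**Keywords** Lagrangian decomposition · Duality gap · Non-anticipativity · Rational approximation · Nonconvex quadratically constrained programs

## 1 Introduction

We consider deterministic equivalent models (DEM) of two-stage nonconvex mixed-integer quadratically constrained quadratic programs,

$$
\text{DEM}:\quad \bar f=\max\Big\{\sum_{s\in S}f^s(x,y^s):\ (x,y^s)\in D^s,\ \forall s\in S\Big\},
$$

$$
D^s=\{(x,y)\in X\times Y^s:\ g^{s,r}(x,y)\le0,\ \forall r\in R\}.
$$

Here $X\subset\mathbb Z^n$ and $Y^s\subset\mathbb R^m$ are boxes. Each $f^s$ and $g^{s,r}$ is a linear function of $x$ plus a quadratic polynomial in $y$, and the scenario probabilities are absorbed into $f^s$. All instances are assumed feasible. An instance has *length* $\ell\ge1$ if its coefficients and bounds are integers of absolute value at most $2^\ell$ and $|S|\le2^\ell$.

Lagrangian decomposition gives each scenario a copy $x^s$ of $x$ and dualises the non-anticipativity conditions (NAC) $x^s=x^{s'}$. Andrade et al. [2] identify two difficulties: the subproblems are nonconvex, and only weak duality holds. Their *p*-Lagrangian relaxation resolves the first. It uses the reformulated normalised multiparametric disaggregation technique (RNMDT) [3] to replace each subproblem with a mixed-integer linear program (MILP) whose size is linear in the number $|p|$ of binary digits of precision. They leave the second difficulty open, noting that augmented Lagrangians usually destroy separability. We ask whether the duality gap can also be reduced with a model size that is polynomial in the number of digits.

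Two separable remedies are established. One is to branch on the first-stage variables, as in Carøe and Schultz [7] and, for the *p*-Lagrangian relaxation, Belyak and Oliveira [6]. The other is to dualise redundant equations $\Phi(x^s)=\Phi(x^{s'})$, which amounts to using nonlinear price functions [18]. Examples are binary expansions of the linking variables [21] and the shared monomials of sparse moment relaxations [13], whose convergence can be analysed by polynomial approximation of value functions [10, 12].

The closest earlier result is due to Cifuentes, Dey and Xu [8]. They obtain a decomposable dual with zero gap by dualising all monomials, or all vertex indicators, of binary linking variables. Applied to the digits of $x$, this takes about $|X|$ multipliers per scenario, a number that can be exponential in $\ell$.

This paper proves three results. Throughout, logarithms written $\log$ are to base 2, the tolerance is $\varepsilon\in(0,1/2]$, and $L=\ell+\log(1/\varepsilon)$.

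1. **The two remedies are exponential, even together** (Theorem 6). Fix $n\ge2$ and let each first-stage variable take $N$ values. For any NAC chosen independently of the coefficients, some two-scenario instance of length $2\log N+O(1)$ has the following property. To close a fixed fraction of its gap, the number of equations times the number of branch-and-bound leaves must be at least $N^{n-1-o(1)}$.
2. **A common weight makes the size polynomial** (Theorem 11). For fixed $n$, $m$ and $|R|$, polynomial prices and a polynomial weight of degree $O(|S|\ell L)$, with $|p|=O(L)$, give a gap of at most $\varepsilon$.
3. **The weighted construction is nearly optimal** (Theorems 12 and 13). Its degree has the best possible order when $|S|,\log(1/\varepsilon)\le2^{\ell/8}$. Any other coefficient-independent space of prices and weights needs dimension $\Omega((|S|/\log|S|)^n)$.

To our knowledge, this is the first coefficient-independent scenario decomposition of DEM that attains any tolerance with size polynomial in $|S|$, $\ell$ and $\log(1/\varepsilon)$ for blocks of fixed size. The gain arises because the weight replaces linear approximation of the value functions with rational approximation.

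Section 2 defines the two duals, and Sect. 3 proves the lower bound for the usual one. Section 4 establishes the convergence rate of the weighted dual, Sect. 5 shows its optimality, and Sect. 6 concludes.

## 2 Background

Let $v_s(x)=\max\{f^s(x,y):(x,y)\in D^s\}$, with $v_s(x)=-\infty$ when no $y$ is feasible. We write $\mathbf 1[\cdot]$ for the indicator of a condition. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1** A *price space* is a linear space $V$ of real functions on $X$ that contains the constants. For $\lambda_s\in V$ with $\sum_s\lambda_s=0$, let

$$
\phi(\lambda)=\sum_{s\in S}\max_{(x,y)\in D^s}\big[f^s(x,y)-\lambda_s(x)\big].
$$

The *additive bound* is $\bar\phi_V=\inf_\lambda\phi(\lambda)$.

This is the Lagrangian bound for the NAC $\Phi(x^s)=\Phi(x^{s'})$, with $\Phi$ running through a basis of $V$. Let $V_k$ be the space of polynomials of degree at most $k$. The NAC of [2] correspond to $V_1$.

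**Definition 2** For $\lambda$ as above and a *weight* $\omega\in V$ that is positive on $X$, let

$$
\Psi(\lambda,\omega,T)=\sum_{s\in S}\max_{(x,y)\in D^s}\Big[\omega(x)\Big(f^s(x,y)-\frac{T}{|S|}\Big)-\lambda_s(x)\Big].\tag{1}
$$

Let $\psi(\lambda,\omega)$ be the value of $T$ at which (1) vanishes. The *weighted bound* is $\bar\psi_V=\inf_{\lambda,\omega}\psi(\lambda,\omega)$.

The function $\Psi$ is continuous in $T$ and decreases at rate at least $\min_X\omega$. Its zero is therefore unique and can be located by bisection, with independent scenario subproblems at every step. Since $\Psi$ is convex in $(\lambda,\omega)$, the function $\psi$ is quasiconvex. Moreover, $\psi(\lambda,1)=\phi(\lambda)$.

One obtains (1) by multiplying the objective cut $\sum_sf^s\ge T$ by $\omega$, as in reformulation-linearisation [16], and dualising the product. Related devices are the denominators of sparse positivity certificates [14] and the scaled cuts of [20].

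**Proposition 3** *Fix a weight $\omega\in V$ and a number $T$. There is a $\lambda$ with $\psi(\lambda,\omega)\le T$ if and only if there are $\pi_s\in V$ such that*

$$
\frac{\pi_s}{\omega}\ge v_s\quad\forall s\in S,\qquad \sum_{s\in S}\frac{\pi_s}{\omega}\le T\qquad\text{on }X.\tag{2}
$$

*In particular, $\bar f\le\bar\psi_V\le\bar\phi_V$.*

*Proof* If $\psi(\lambda,\omega)\le T$, the maxima in (1) have a nonpositive sum. Denote them by $\alpha_s$ and take $\pi_s=\lambda_s+\alpha_s+\omega T/|S|$.

Conversely, given (2), add the nonnegative function $T\omega-\sum_s\pi_s\in V$ to one of the $\pi_s$. The functions $\lambda_s=\pi_s-\omega T/|S|$ then sum to zero and make each maximum in (1) nonpositive. □

We need only two properties of RNMDT with precision $p<0$ [2, 3]. It is a relaxation, and the variable $w_{ij}$ that replaces $y_iy_j$ satisfies

$$
|w_{ij}-y_iy_j|\le2^{p-2}(Y_i^U-Y_i^L)(Y_j^U-Y_j^L)\le2^{p+2\ell},\tag{3}
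$$

where $Y^L_i$ and $Y^U_i$ are the bounds on $y_i$. Let $\hat v_{s,p}\ge v_s$ be the relaxed value functions, and let $\bar\psi_{V,p}$ be the weighted bound computed with them. Proposition 3 also holds for these functions. Our lower bounds concern exactly solved subproblems, so they hold for every $p$.

All our examples are built from one subproblem. Let $h$ be an affine function with integer coefficients and odd values on $X$, let $U=\max_X|h|$, and let $B$ be a positive integer. Then

$$
\max\{By_1:\ y_2=h(x),\ y_1y_2\ge0,\ y_1\in[0,1],\ y_2\in[-U,U]\}=B\,\mathbf 1[h(x)>0].
$$

The *threshold instance* of a list $h_1,\dots,h_J$ has one such scenario for each $h_i$ and one for each $-h_i$. It has $m=2$ and $|R|=3$, and every $x\in X$ has value $\bar f=BJ$.

**Corollary 4** *If $\psi(\lambda,\omega)\le\bar f+\epsilon$ in a threshold instance, there are $\pi_1,\dots,\pi_J\in V$ such that the errors $\pi_i/\omega-B\,\mathbf 1[h_i>0]$ are nonnegative and sum to at most $\epsilon$ at every point of $X$.*

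*Proof* Subtract the identity $\sum_sv_s=\bar f$ from the second inequality in (2), and drop the nonnegative terms belonging to the scenarios $-h_i$. □

### 2.1 Motivating example

Take $X=\{0,\dots,N\}$, $h(x)=2x-1$ and $B=1$. Then $v_1=\mathbf 1[x\ge1]$, $v_2=\mathbf 1[x=0]$ and $\bar f=1$.

With the usual NAC and multiplier $t$, the Lagrangian bound is one plus the difference between the largest and smallest values of $v_1(x)-tx$. The points $x=0,1,N$ show that this difference is at least $\max\{1-t,\,t(N-1)\}\ge1-1/N$. Equality holds at $t=1/N$, so $\bar\phi_{V_1}=2-1/N$. Discarding the NAC altogether gives the bound 2. We return to this example in Sect. 4.2.

## 3 Limits of additive prices and branching

In this section, $n\ge2$ and $\gamma\in(0,1)$ are fixed, and constants depend only on them. We write $x=(x',x_n)$ and use the standard inner product for functions on $\mathbb Z^n$.

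The proof constructs a test function that correlates with a threshold but hardly with any function in $V$. It is in the spirit of discrepancy bounds for halfspaces [1, 11].

We first choose a finitely supported odd sequence $(\tau_j)_{j\in\mathbb Z}$ with

$$
\sum_j\tau_j\operatorname{sign}j=1,\qquad\sum_j|\tau_j|\le1+\gamma,\qquad\sum_j\tau_jj^i=0\quad(0\le i<n).\tag{4}
$$

To construct it, let $P_1,\dots,P_n$ be the Lagrange basis, for the nodes $1,\dots,n$, of the odd polynomials of degree less than $2n$. Every such polynomial satisfies $P(1)=\sum_iP_i(1/M)P(iM)$ for integers $M\ge2$. Hence the sequence with $\tau_{\pm1}=\pm1$, $\tau_{\pm iM}=\mp P_i(1/M)$, and zeros elsewhere, has the required vanishing moments. Since $P_i(1/M)\to0$, taking $M$ large and normalising gives (4).

Define $\tau(t)=\tau_j$ on $[j-\frac12,j+\frac12)$, and put $\tau_{a,b}(x)=\tau(x_n-a^\top x'-b)$.

**Lemma 5** *Every finitely supported $g:\mathbb Z^n\to\mathbb R$ satisfies*

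$$
\int_{[0,1]^{n-1}}\int_{\mathbb R}\langle\tau_{a,b},g\rangle^2\,db\,da\le C\|g\|^2.
$$

*Proof* Let $\hat g(\zeta)=\sum_xg(x)\exp(-2\pi\mathrm i\zeta^\top x)$. By Plancherel's theorem, the inner integral equals

$$
\int_{\mathbb R}|\hat\tau(\xi)|^2\,|\hat g(-\xi a,\xi)|^2\,d\xi.
$$

The function $\Gamma(\xi)=\int_{[0,1]^{n-1}}|\hat g(\zeta',\xi)|^2d\zeta'$ has period 1 and mean $\|g\|^2$. A cube of side $|\xi|$ is covered by $\lceil|\xi|\rceil^{n-1}$ unit cubes, so

$$
\int_{[0,1]^{n-1}}|\hat g(-\xi a,\xi)|^2da\le\big(\lceil|\xi|\rceil/|\xi|\big)^{n-1}\Gamma(\xi).
$$

By (4), $|\hat\tau(\xi)|\le C\min\{|\xi|^n,|\xi|^{-1}\}$. The double integral is therefore at most $C\int\Gamma(\xi)(1+\xi^2)^{-1}d\xi\le C\|g\|^2$. □

**Theorem 6** *Let $N$ be a sufficiently large power of two and $X=\{0,\dots,N-1\}^n$. For every price space $V$ of dimension $d$, there is a two-scenario threshold instance of length $2\log N+O(1)$, with $\bar f=1$, that has the following property. If $X$ is partitioned into $K$ boxes and the additive bound restricted to each box is less than $2-\gamma$, then*

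$$
Kd\ge c\,\frac{N^{n-1}}{(\log N)^{2n}}.
$$

*Proof* Call a box *dyadic* if each of its sides has the form $\{j2^i,\dots,(j+1)2^i-1\}$. For a dyadic box $I\subseteq X$, let $\Pi_I$ be the orthogonal projection onto the space $\{\mathbf 1_Ig:g\in V\}$, whose dimension is at most $d$.

Draw $(a,b)$ uniformly from $[0,\frac1{4n}]^{n-1}\times[\frac N4,\frac N2]$. Applying Lemma 5 to an orthonormal basis gives $\mathbb E\|\Pi_I\tau_{a,b}\|^2\le Cd/N$. Each point belongs to $(1+\log N)^n$ dyadic boxes, so we can fix $(a,b)$ with

$$
\sum_{I\text{ dyadic}}|I|\,\|\Pi_I\tau_{a,b}\|^2\le CdN^{n-1}(\log N)^n.\tag{5}
$$

Put $\Lambda=4nN$. We use the threshold instance with $B=1$ and

$$
h(x)=2\big(\Lambda x_n-\lfloor\Lambda a\rfloor^\top x'-\lfloor\Lambda b\rfloor\big)+1.
$$

Its data are $O(N^2)$. On $X$, the function $h/(2\Lambda)$ differs from $x_n-a^\top x'-b$ by less than $1/2$. Since $\tau_0=0$, the two have the same sign wherever $\tau_{a,b}\ne0$.

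For each $x'$, we have $a^\top x'+b\in[N/4,3N/4]$. As $x_n$ varies, the argument of $\tau$ therefore visits each of its nonzero steps exactly once. Writing $\sigma=\operatorname{sign}h$ and summing over $X$, we obtain

$$
\langle\tau_{a,b},\sigma\rangle=N^{n-1},\qquad\|\tau_{a,b}\|_1\le(1+\gamma)N^{n-1}.\tag{6}
$$

Now take a partition as in the statement. On each box, Corollary 4 with $\omega=1$ provides $\pi_1\in V$ such that $0\le\pi_1-\mathbf 1[h>0]\le1-\gamma$. Define $g=2\pi_1-2+\gamma$ on that box. Then $|g-\sigma|\le1-\gamma$ and $|g|\le2$ throughout $X$. By (6), $\langle\tau_{a,b},g\rangle\ge\gamma^2N^{n-1}$.

Refine the partition into a family $\mathcal I$ of at most $K(2\log N)^n$ dyadic boxes. The Cauchy–Schwarz inequality and (5) give

$$
\gamma^2N^{n-1}\le\sum_{I\in\mathcal I}\langle\Pi_I\tau_{a,b},\mathbf 1_Ig\rangle
\le2\sum_{I\in\mathcal I}|I|^{1/2}\|\Pi_I\tau_{a,b}\|
\le C\big(KdN^{n-1}(\log N)^{2n}\big)^{1/2}.
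$$

Squaring proves the claim. □

The leaves of a tree that branches on first-stage variables form a partition into boxes, whatever the branching rule. For example, dualising all products of a bounded number of binary digits of $x$ still leaves $N^{n-1-o(1)}$ nodes to explore.

The exponent is sharp for these instances: splitting each line parallel to the last axis at the threshold uses at most $2N^{n-1}$ boxes. It is also essential that $V$ be chosen first, since a space containing the value function $\mathbf 1[h>0]$ closes the gap.

## 4 The weighted *p*-Lagrangian relaxation

From now on, constants may depend on $n$, $m$ and $|R|$. Take $V=V_k$ and apply RNMDT to the subproblems in (1). With $d=\binom{n+k}{n}$, there are at most $|S|d$ multipliers.

Each subproblem is again an MILP. Expand every coordinate of $x$ in $O(\ell)$ binary digits. For $|\alpha|\le k$, introduce continuous variables for $x^\alpha$ and for $x^\alpha$ times the linearised scenario objective. Each variable with $\alpha\ne0$ is the product of some $x_j$ with a previously defined bounded variable. It is therefore modelled exactly by $O(\ell)$ standard linearisations of binary–continuous products. The subproblem has $O(\ell+|p|)$ binary variables and $O(\ell d+|p|)$ continuous variables and constraints.

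### 4.1 Convergence rate of the weighted relaxation

By Proposition 3, we need rational approximations of the value functions. These functions may be discontinuous, and their values are algebraic numbers.

#### 4.1.1 Preliminaries

Call a set *definable* if it is a Boolean combination of finitely many strict polynomial inequalities with integer coefficients. A function is definable if its graph is. By the Tarski–Seidenberg theorem, quantifying over real variables preserves definability [4]. For $H\ge2$, let $Z_H$ denote the integer vectors with entries in $[-H,H]$.

**Lemma 7** *Let $v:\mathbb R^\nu\to\mathbb R$ be definable. There is a finite set $\mathcal G\subset\mathbb Z[u,t]$ such that, for every $u$, the number $v(u)$ is a root of $g(u,\cdot)$ for some $g\in\mathcal G$ whose leading coefficient in $t$ is nonzero at $u$. For $u\in Z_H$, either $v(u)=0$ or $H^{-C}\le|v(u)|\le H^C$, where $C$ depends only on $v$.*

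*Proof* Consider the polynomials describing the graph, specialised at $u$. One that is not identically zero must vanish at $v(u)$, since otherwise the graph would contain a vertical interval. Let $\mathcal G$ consist of these polynomials and their truncations in $t$.

For the second assertion, apply Cauchy's root bound to the integer polynomial $g(u,\cdot)$ and to its reversal. □

The next lemma is a form of Newman's construction [15]. Its use for Boolean combinations of thresholds goes back to Beigel, Reingold and Spielman [5].

**Lemma 8** *Let $0<\gamma\le1$, $M\ge2$ and $0<\eta\le1/2$. There is a rational function $\chi$ with rational coefficients and degree $O(\gamma^{-1}\log M\log(1/\eta))$ such that $\chi(0)=1/2$ and*

$$
|\chi(\zeta)-\mathbf 1[\operatorname{Re}\zeta>0]|\le\eta
$$

*whenever $M^{-1}\le|\zeta|\le M$ and $|\operatorname{Re}\zeta|\ge\gamma|\zeta|$. Its denominator is nonzero at these points and positive on $\mathbb R$.*

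*Proof* Let

$$
P(\zeta)=\prod_{|j|\le\lceil\log M\rceil}(2^j+\zeta),\qquad
\chi(\zeta)=\frac{P(\zeta)^{2K}}{P(\zeta)^{2K}+P(-\zeta)^{2K}}.
$$

For an admissible $\zeta$ with positive real part, every ratio $|2^j-\zeta|/|2^j+\zeta|$ is at most 1. For the index with $2^j\le|\zeta|<2^{j+1}$, its square is

$$
1-\frac{4\cdot2^j\operatorname{Re}\zeta}{|2^j+\zeta|^2}\le1-\frac{8\gamma}9.
$$

Thus $|P(-\zeta)/P(\zeta)|^{2K}\le\eta/2$ for some $K=O(\gamma^{-1}\log(1/\eta))$, which gives $|\chi(\zeta)-1|\le\eta$. The identity $\chi(-\zeta)=1-\chi(\zeta)$ covers the other half-plane. The denominator is positive on $\mathbb R$ because $P(\zeta)$ and $P(-\zeta)$ have no common zero. □

We will use $\chi$ to select one real root of a polynomial from among all its complex roots. Thom's lemma distinguishes real roots by the signs of the derivatives [4]. The following version also excludes nonreal roots, with a uniform margin.

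**Lemma 9** *For each $e\ge1$, there is a $\delta>0$ with the following property. Let $g$ be a real polynomial of degree $e$ with a real root $t$. Choose $\sigma_j\in\{\pm1\}$ such that $\sigma_jg^{(j)}(t)\ge0$ for $1\le j\le e$. For every complex root $z\ne t$, at least one of the numbers $\zeta=\sigma_jg^{(j)}(z)$ satisfies $|\operatorname{Im}\zeta|>\delta\operatorname{Re}\zeta$.*

*Proof* Otherwise, take counterexamples with $\delta\to0$. By translation and positive rescalings, assume that $t=0$, $|z|=1$, and the coefficient vector of $g$ has norm 1. Pass to a convergent subsequence with fixed signs $\sigma_j$.

The limit is a nonzero real polynomial $g$ with distinct roots $0$ and $z$, so its degree $e'$ is at least 2. Every $\sigma_jg^{(j)}$ is real and nonnegative at both roots. Since $g^{(e'-1)}$ is a nonconstant real affine function, $z$ is real.

We claim that $\sigma_jg^{(j)}\ge0$ on the segment from $0$ to $z$. This holds for the constant $g^{(e')}$. If it holds for $j+1$, then $g^{(j)}$ is monotone on the segment, and its endpoint values give the claim for $j$. Consequently $g$ is monotone between two distinct roots, which is impossible. □

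#### 4.1.2 Rational approximation on integer points

**Proposition 10** *Let $v:\mathbb R^\nu\to\mathbb R$ be definable. For $H\ge2$ and $0<\epsilon\le1/2$, there is a rational function that differs from $v$ by at most $\epsilon$ on $Z_H$ and whose denominator is positive on $\mathbb R^\nu$. Its numerator and denominator have degree at most $C\log H\log(H/\epsilon)$, where $C$ depends only on $v$.*

*Proof* All constants in this proof depend only on $v$.

*Step 1: a finite partition.* Take $\mathcal G$ from Lemma 7, and let $e_0$ be the largest degree in $t$ of its members. Choose $\delta$ so that Lemma 9 holds for all degrees up to $e_0$. Fix a set $\mathcal A$ of $e_0^2+1$ rational numbers in $(0,\delta)$.

The lines $\operatorname{Im}\zeta=\pm a\operatorname{Re}\zeta$, for $a\in\mathcal A$, are distinct. Hence there is a rational $\gamma\in(0,1)$ such that each complex $\zeta$ violates the condition

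$$
|\operatorname{Re}((a\pm\mathrm i)\zeta)|\ge\gamma\,|(a\pm\mathrm i)\zeta|\quad\text{for both signs}\tag{7}
$$

for at most one $a\in\mathcal A$. Every $u\in\mathbb R^\nu$ therefore admits the following data, with derivatives taken in $t$:

- a polynomial $g\in\mathcal G$ of degree $e$, with leading coefficient $g_e(u)\ne0$, of which $v(u)$ is a root with multiplicity $\mu$;
- signs $\sigma_1,\dots,\sigma_e$ with $\sigma_jg^{(j)}(u,v(u))\ge0$, and the number $\kappa$ of these derivatives that vanish;
- an $a\in\mathcal A$ for which (7) holds at all the numbers $\sigma_jg^{(j)}(u,z)$, where $z$ runs through the complex roots.

The last choice is possible because there are at most $e_0^2$ such numbers. There are finitely many choices of data, and the validity of each is a definable condition on $u$. Partition $\mathbb R^\nu$ into finitely many definable sets $W$, on each of which one choice is valid.

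*Step 2: approximation on one set.* Take $\chi$ from Lemma 8 with $M=H^C$ and with $\eta$ to be chosen below. For $u\in W\cap Z_H$, define

$$
r_W(u)=\frac{4^\kappa}{\mu}\sum_{z:\,g(u,z)=0}z\prod_{j=1}^e\prod_{\pm}\chi\big((a\pm\mathrm i)\sigma_jg^{(j)}(u,z)\big),\tag{8}
$$

counting roots with multiplicity.

The roots have modulus at most $H^{O(1)}$. Each number $g_e(u)^eg^{(j)}(u,z)$ is an algebraic integer with at most $e$ conjugates, all of modulus at most $H^{O(1)}$. If it is nonzero, its norm is a nonzero integer, so its modulus is at least $H^{-O(1)}$. By (7), every argument of $\chi$ in (8) is thus either zero or covered by Lemma 8.

For $z=v(u)$, the double product is $4^{-\kappa}+O(\eta)$. For any other root, Lemma 9 supplies a number $\zeta=\sigma_jg^{(j)}(u,z)$ with $|\operatorname{Im}\zeta|>a\operatorname{Re}\zeta$. One of the numbers $(a\pm\mathrm i)\zeta$ then has negative real part, and the product is $O(\eta)$. Hence

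$$
|r_W-v|\le H^C\eta\quad\text{on }W\cap Z_H.\tag{9}
$$

Next we bound the degree of $r_W$. The factors with opposite signs have conjugate coefficients, so each summand in (8) is $F(u,z)/G(u,z)$ with $F,G\in\mathbb Q[u,z]$ of degree $O(\deg\chi)$. Put the sum over the common denominator $\prod_zG(u,z)$.

The resulting numerator and denominator are symmetric in the roots. They are therefore polynomials of degree $O(\deg\chi)$ in $u$ and the coefficients of $g/g_e$. Clearing denominators gives $r_W=A_W/E_W$, where $A_W,E_W\in\mathbb Z[u]$ have degree $O(\deg\chi)$ and $|E_W|\ge1$ on $W\cap Z_H$.

*Step 3: gluing.* Define

$$
\tilde r_W=\frac{A_WE_W}{E_W^2+\eta A_W^2+\eta}.
$$

This function satisfies $|\tilde r_W|\le\eta^{-1/2}$ everywhere. On $W\cap Z_H$, it differs from $r_W$ by at most $\eta|r_W|(r_W^2+1)\le H^C\eta$.

The indicator of $W$ is a fixed multilinear polynomial in finitely many indicators $\mathbf 1[q(u)>0]$, with $q\in\mathbb Z[u]$. On $Z_H$, we have $1\le|2q-1|\le H^C$, and $q>0$ exactly when $2q-1>0$. Substitute $\chi(2q-1)$ for each of these indicators. The result $\iota_W$ has degree $O(\deg\chi)$, has a positive denominator, and is within $C\eta$ of $\mathbf 1_W$ on $Z_H$.

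By (9), the function $\sum_W\iota_W\tilde r_W$ is within $H^C\eta^{1/2}$ of $v$ on $Z_H$. Taking $\eta=(\epsilon/H)^{C'}$ with $C'$ sufficiently large completes the proof. □

#### 4.1.3 Application to the weighted bound

**Theorem 11** *There is a constant $C=C(n,m,|R|)$ such that every feasible DEM instance of length $\ell$ satisfies*

$$
\bar f\le\bar\psi_{V_k,p}\le\bar f+\varepsilon
\qquad\text{whenever}\quad k\ge C|S|\ell L\quad\text{and}\quad|p|\ge CL.
$$

*Proof* Let $u$ list the coefficients and bounds of a quadratic program with $m$ variables and $|R|$ quadratic constraints. Let $v(u,\delta)$ be its optimal value when each product is replaced by a variable within $\delta$ of that product, with value $-\infty$ if infeasible.

Fixing $x\in X$ in scenario $s$ gives a vector $u^s(x)\in Z_H$, where $H=(n+1)4^\ell$. The map $u^s$ is affine, and $v_s(x)=v(u^s(x),0)$. By (3), $\hat v_{s,p}(x)\le v(u^s(x),2^{p+2\ell})$.

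We first choose $p$. For $\beta\ge1$, let

$$
\Delta(u,\beta)=\sup\{\delta\in[0,1]:\ v(u,\delta)\le v(u,0)+1/\beta\},
$$

and set $\Delta=1$ for $\beta<1$. This function is definable. It is positive by compactness, including when $v(u,0)=-\infty$, because relaxed feasible points can accumulate only at feasible points as $\delta\to0$.

Take $\beta=\lceil3|S|/\varepsilon\rceil$. Lemma 7 gives $\Delta(u^s(x),\beta)\ge(H\beta)^{-C}$. Since $v(u,\delta)$ is monotone in $\delta$ and $\log(H\beta)=O(L)$, the condition $|p|\ge CL$ ensures

$$
\hat v_{s,p}\le v_s+1/\beta\quad\text{on }X.\tag{10}
$$

We next remove the infinite values. Let $v^0(u)=v(u,0)$ if the program is feasible, and $v^0(u)=0$ otherwise. Let $v^1(u)$ be the indicator of infeasibility. Both functions are definable, and Lemma 7 gives $|v^0|\le B_0=H^C$ on $Z_H$. Put

$$
\tilde v_s(x)=v^0(u^s(x))-2|S|B_0\,v^1(u^s(x)).
$$

Then $\tilde v_s\ge v_s$ and $\sum_s\tilde v_s\le\bar f$ on $X$. Indeed, if some scenario is infeasible at $x$, the sum is at most $-|S|B_0\le\bar f$.

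Apply Proposition 10 to $v^0$ and $v^1$ with accuracy $1/(\beta(1+2|S|B_0))$, and substitute $u^s(x)$. We obtain polynomials $A_s$ and $E_s>0$ of degree $O(\ell L)$ with $|A_s/E_s-\tilde v_s|\le1/\beta$ on $X$. The functions

$$
\omega=\prod_{s\in S}E_s,\qquad\pi_s=\omega\Big(\frac{A_s}{E_s}+\frac2\beta\Big)
$$

are polynomials of degree $O(|S|\ell L)$. By (10), $\pi_s/\omega\ge\hat v_{s,p}$. Moreover,

$$
\sum_s\frac{\pi_s}{\omega}\le\bar f+\frac{3|S|}\beta\le\bar f+\varepsilon.
$$

Proposition 3 now gives both asserted inequalities. □

Thus $O((|S|\ell L)^n)$ multipliers per scenario suffice, and each subproblem has $O(L)$ binary variables. For the instances of Theorem 6 and any fixed tolerance, this is $O((\log N)^{2n})$ multipliers, without branching.

### 4.2 Motivating example: part 2

In the example of Sect. 2.1, an affine weight is enough. For $\eta>0$, take

$$
\omega=\eta+x,\qquad\pi_1=(1+\eta)x,\qquad\pi_2=\eta.
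$$

Then $\pi_s/\omega\ge v_s$ on $X$, and

$$
\frac{\pi_1+\pi_2}{\omega}=1+\frac{\eta x}{\eta+x}\le1+\eta.
$$

Hence $\bar\psi_{V_1}=1$. With the original NAC, one additional parameter reduces the gap from $1-1/N$ to zero.

## 5 Optimality of the weighted relaxation

### 5.1 The degree

The next proof adapts Newman's integral argument [15] to many thresholds on an integer grid. For rational approximation of a single threshold on such a grid, see Sherstov [17].

**Theorem 12** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $\ell\ge16$, let $|S|$ be even, and suppose that $|S|,\log(1/\varepsilon)\le2^{\ell/8}$. There is a threshold instance of length $\ell$ with $|S|$ scenarios for which $\bar\psi_{V_k}\le\bar f+\varepsilon$ implies $k\ge c|S|\ell L$.*

*Proof* It suffices to treat $n=1$, since additional variables can be left unused. Put $J=|S|/2$, $t_0=2^{\lfloor\ell/2\rfloor}$ and $B=2^\ell$, and take

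$$
X=\{0,\dots,4J(J+1)t_0\},\qquad a_i=4iJt_0+\tfrac12,\qquad h_i(x)=2(x-a_i)
$$

for $1\le i\le J$. This instance has length $\ell$. The hypotheses imply $|S|\ell L\le C2^{3\ell/8}$, so we may assume that $4k+1\le2^{3\ell/8}$.

*Approximating a square wave.* The function

$$
w(x)=1+2\sum_i(-1)^i\,\mathbf 1[x>a_i]
$$

alternates between $1$ and $-1$. Corollary 4 with $\epsilon=2\varepsilon$ provides polynomials $P$ and $\omega$ of degree at most $k$ such that $|P/\omega-w|\le\eta=2^{2-L}$ on $X$. With $F=\omega-P$ and $G=\omega+P$, it follows that, on $X$,

$$
|F|<\eta|G|\ \text{ where }w=1,\qquad|G|<\eta|F|\ \text{ where }w=-1.\tag{11}
$$

*Passing to real points.* Consider the intervals between consecutive points of $X$ that contain no $a_i$. Call such an interval *bad* if (11) fails somewhere in it. The interior of a bad interval contains a zero of one of the nonzero polynomials $F^2-\eta^2G^2$ and $G^2-\eta^2F^2$. There are consequently at most $4k$ bad intervals.

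Let $\mathcal T_i$ be the set of $t\in[\frac12,t_0]$ for which neither $a_i+t$ nor $a_i-t$ lies in a bad interval. The omitted set has measure at most $4k$, so

$$
\int_{\mathcal T_i}\frac{dt}t\ge\ln\frac{t_0}{4k+1}\ge\frac{\ell\ln2}{16}.\tag{12}
$$

For $t\in\mathcal T_i$, the values of $\ln|F/G|$ at $a_i+t$ and $a_i-t$ differ by at least $2\ln(1/\eta)$. Factor $F$ and $G$, and let $z$ run through their at most $2k$ complex roots, with multiplicity. For almost every such $t$, the triangle inequality gives

$$
2\ln\frac1\eta\le\sum_z\ln\frac{t+|z-a_i|}{\big|t-|z-a_i|\big|}.\tag{13}
$$

*Counting roots.* For $\rho>0$, we have

$$
\int_0^\infty\ln\frac{t+\rho}{|t-\rho|}\,\frac{dt}t=\frac{\pi^2}2,
$$

and the integrand vanishes for $\rho=0$. If $\rho\ge2Jt_0$, the logarithm is at most $4t/\rho$ on $[0,t_0]$, so the integral over that interval is at most $2/J$.

Each $z$ is at distance less than $2Jt_0$ from at most one $a_i$. When we integrate (13) against $dt/t$ over $\mathcal T_i$ and sum over $i$, each root therefore contributes less than 7. By (12),

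$$
14k\ge2J\ln(1/\eta)\,\frac{\ell\ln2}{16}\ge c|S|\ell L.\qquad\square
$$

### 5.2 Arbitrary price spaces

Finally, we show that other functions cannot substantially improve on polynomials in their dependence on $|S|$. We use two published results.

**Forster's theorem** [9, Theorem 4.1]. Suppose that any $d$ of the vectors $\Phi_1,\dots,\Phi_M\in\mathbb R^d$ are linearly independent, where $M\ge d$. Then there is an invertible matrix $A$ such that the unit vectors $\varphi_i=A\Phi_i/\|A\Phi_i\|$ satisfy $\sum_i\varphi_i\varphi_i^\top=(M/d)I$.

**The matrix Chernoff bound** [19, Theorem 1.1]. Let $Z_j$ be independent random symmetric $M\times M$ matrices with $0\preceq Z_j\preceq I$, and let $\mu=\|\sum_j\mathbb EZ_j\|$. For $t\ge\mu$, the probability that $\|\sum_jZ_j\|\ge t$ is at most $M(\mathrm e\mu/t)^t$.

**Theorem 13** *Let $q\ge2$ be a power of two and $X=\{0,\dots,q-1\}^n$. For every price space $V$ of dimension $d\le q^n/8$, there is a threshold instance of length $O(\log q)$, with $8n^2q\log q$ scenarios, such that $\bar\psi_V\ge\bar f+1/4$.*

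*Proof* Put $M=q^n$ and $K=2\log M$. For $a\in X$ and $b\in\{0,\dots,q-1\}$, define

$$
w_{a,b}(x)=(-1)^{\lfloor2(a^\top x+b)/q\rfloor}
=1+2\sum_{i=1}^{2nq}(-1)^i\,\mathbf 1\big[2(a^\top x+b)-iq+1>0\big].\tag{14}
$$

For uniformly random $(a,b)$ and distinct $x,\tilde x\in X$, we have

$$
\mathbb E\,w_{a,b}(x)w_{a,b}(\tilde x)=0.\tag{15}
$$

To see this, condition on $a^\top x+b$ modulo $q$, which is independent of $a$. The residue $a^\top(\tilde x-x)$ is uniform on a nontrivial subgroup of $\mathbb Z/q\mathbb Z$. This subgroup contains $q/2$, and adding $q/2$ reverses the sign in (14).

To any list $w_1,\dots,w_K$ of functions (14), associate the threshold instance with $B=1$ formed from all their thresholds. It has $4nqK=8n^2q\log q$ scenarios and length $O(\log q)$.

Suppose that all these instances have gap less than $1/4$. By Corollary 4, each list admits $\omega,u_1,\dots,u_K\in V$ with

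$$
|u_j-w_j\omega|<\omega/2\quad\text{on }X,\qquad1\le j\le K.\tag{16}
$$

From here on, we use only (16), so $V$ need no longer contain the constants. These are finitely many strict inequalities, and they survive a small perturbation of a basis of $V$. We may thus assume that any $d$ of the $M$ evaluation vectors of this basis are independent.

The inequalities also survive multiplication of all functions in $V$ by a common positive function. By Forster's theorem, we may therefore assume that the orthogonal projection $\Pi$ onto $V$ has every diagonal entry equal to $d/M$.

Let $W_j=\operatorname{diag}(w_j)$ and $Z_j=W_j\Pi W_j$. By (16), the distance from $W_j\omega$ to $V$ is at most $\|\omega\|/2$. Hence

$$
\omega^\top Z_j\omega=\|\Pi W_j\omega\|^2\ge\tfrac34\|\omega\|^2.
$$

The same $\omega$ serves all $j$, so every list satisfies $\|\sum_jZ_j\|\ge3K/4$.

Now choose the $w_j$ independently and uniformly. We have $0\preceq Z_j\preceq I$, and (15) gives $\mathbb EZ_j=(d/M)I\preceq I/8$. By the matrix Chernoff bound,

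$$
\Pr\Big\{\Big\|\sum_jZ_j\Big\|\ge\frac{3K}4\Big\}\le M(\mathrm e/6)^{3K/4}<M^{-1/2}<1.
$$

This is a contradiction. □

For this class of instances and tolerance $1/8$, every price space fixed in advance thus needs dimension $\Omega((|S|/\log|S|)^n)$. Theorem 11 achieves $O((|S|\log^2|S|)^n)$.

## 6 Conclusions

For the *p*-Lagrangian relaxation with at least two first-stage variables, coefficient-independent NAC and first-stage variable branching require exponential size to close a fixed fraction of the duality gap in the worst case. For blocks of fixed size, a common polynomial weight closes the gap to any tolerance with polynomial size and preserves the scenario MILPs. The lower bounds determine the required degree in the range of Theorem 12. They also determine the dependence on the number of scenarios up to logarithmic factors.

These results concern the size of the dual, and we have not tested it computationally. The constant in Theorem 11 comes from quantifier elimination and is not explicit. The weights can vary over many orders of magnitude, and we make no claim about the time needed to solve the subproblems. It remains open how the constant grows with the block size, and whether nonpolynomial price spaces can improve the dependence on $\ell$ and $\log(1/\varepsilon)$.

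## References

1. Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica **10**, 115–136 (1990)
2. Andrade, T., Belyak, N., Eberhard, A., Hamacher, S., Oliveira, F.: The *p*-Lagrangian relaxation for separable nonconvex MIQCQP problems. J. Global Optim. **84**, 43–76 (2022)
3. Andrade, T., Oliveira, F., Hamacher, S., Eberhard, A.: Enhancing the normalized multiparametric disaggregation technique for mixed-integer quadratic programming. J. Global Optim. **73**, 701–722 (2019)
4. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
5. Beigel, R., Reingold, N., Spielman, D.: PP is closed under intersection. J. Comput. Syst. Sci. **50**, 191–202 (1995)
6. Belyak, N., Oliveira, F.: A novel dual-decomposition method for non-convex two-stage stochastic mixed-integer quadratically constrained quadratic problems. arXiv:2302.09872 (2023)
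7. Carøe, C.C., Schultz, R.: Dual decomposition in stochastic integer programming. Oper. Res. Lett. **24**, 37–45 (1999)
8. Cifuentes, D., Dey, S.S., Xu, J.: Lagrangian dual with zero duality gap that admits decomposition. arXiv:2411.12085 (2024)
9. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625 (2002)
10. Grimm, D., Netzer, T., Schweighofer, M.: A note on the representation of positive polynomials with structured sparsity. Arch. Math. **89**, 399–403 (2007)
11. Hatami, H., Hosseini, K., Lovett, S.: Sign rank vs discrepancy. In: 35th Computational Complexity Conference (2020)
12. Korda, M., Magron, V., Ríos-Zertuche, R.: Convergence rates for sums-of-squares hierarchies with correlative sparsity. Math. Program. **209** (2025)
13. Lasserre, J.B.: Convergent SDP-relaxations in polynomial optimization with sparsity. SIAM J. Optim. **17**, 822–843 (2006)
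14. Mai, N.H.A., Magron, V., Lasserre, J.B.: A sparse version of Reznick's Positivstellensatz. Math. Oper. Res. **48** (2023)
15. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
16. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
17. Sherstov, A.A.: The intersection of two halfspaces has high threshold degree. SIAM J. Comput. **42**, 2329–2374 (2013)
18. Tind, J., Wolsey, L.A.: An elementary survey of general duality theory in mathematical programming. Math. Program. **21**, 241–261 (1981)
19. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
20. van der Laan, N., Romeijnders, W.: A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. Oper. Res. **72** (2024)
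21. Zou, J., Ahmed, S., Sun, X.A.: Stochastic dual dynamic integer programming. Math. Program. **175**, 461–502 (2019)
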